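\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Sequence-Level Error Bound in Unsupervised Speech Recognition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unsupervised speech recognition, a model is fitted to the distribution of speech but is judged by the labels it predicts. Yang, Barkoczi, Schl\"uter and Ney connected the two by a classification error bound, which holds under a factorization condition and a rank condition. We prove their theorem, with the same hypotheses and constant, in two short paragraphs. The proof inverts a single linear system and then counts the probability mass that the true and model distributions share. A change of norm in one line gives a constant that is never larger and can be smaller by a factor of the sequence length. An example shows that the remaining dependence on the length is necessary.
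\end{abstract}

\section{Introduction \& Related Work}
An unsupervised automatic speech recognition (ASR) system learns from speech and text that are not paired with each other. Its training criterion can only compare marginal distributions, so one needs a guarantee that a good match of marginals leads to few recognition errors.

\cite{wang2023} gave sufficient conditions for the success of GAN-based training, and \cite{wang2024} trained recognizers by matching skipgram and positional unigram statistics. \cite{yang2026} proved a quantitative guarantee for generative statistical models: the excess classification error is bounded by a multiple of the $\ell_1$ distance between the true and model distributions of speech sequences. Their proof, the only one we know, has three parts. One lemma compares two $\ell_p$ distances between tables of local probabilities. A second lemma expands a difference of products into a telescoping sum. A final chain of estimates sums this expansion and brings it into the form required by the first lemma.

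Our proof keeps from \cite{yang2026} the idea of applying a left inverse to position-dependent unigram probabilities. \cite{tang2022} had earlier used such an inverse to recover a classification risk from unlabeled datasets with known class priors. Our other tool is the classical fact that the overlap of two product distributions is at least the product of the overlaps of their factors; see \cite[Eq.~(3)]{feng2023} for its coupling form. Neither tool is new. Our contribution is to apply both to one number, the largest error of the model on a set of speech units given a label. With this choice, we:
\begin{itemize}
\setlength\itemsep{0.1em}
\item prove the theorem of \cite{yang2026} without its two lemmas or its final chain of summations;
\item obtain a sharper constant from the same argument;
\item show that the dependence of this constant on the sequence length has the right order.
\end{itemize}

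\section{Classification Error Mismatch in ASR}
We use the notation of \cite{yang2026}. A sequence $x_1^N\in\mathcal{X}^N$ of discrete speech units has a label sequence $c_1^N\in\mathcal{C}^N$, where $\mathcal{C}$ is finite. The true joint distribution is $pr(c_1^N,x_1^N)$, and the model is $q(c_1^N,x_1^N)$. Summing out all labels except the one at position $n$ gives $pr_n(c,x_1^N)$ and $q_n(c,x_1^N)$. The quantity to be bounded is
\begin{equation*}
\overline{D}_q:=\frac1N\sum_{n=1}^N\sum_{x_1^N}\sum_c\big|pr_n(c,x_1^N)-q_n(c,x_1^N)\big|.
\end{equation*}
It is related to recognition errors as follows. At position $n$, the Bayes rule outputs a label maximizing $pr_n(c,x_1^N)$, and the model-based rule outputs one maximizing $q_n(c,x_1^N)$. Let $\overline{\Delta}_q\ge0$ be the excess error probability of the second rule over the first, averaged over positions. Then $\overline{\Delta}_q\le\overline{D}_q$ \cite{ney2003,yang2026}. We use this fact only in Sec.~\ref{sec:criterion}.

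\section{Unsupervised Speech Recognition}
\subsection{Problem Statement}
The model uses the true label prior and emits each speech unit from the label at the same position. The \emph{structure assumption} says that the true distribution has this form too:
\begin{equation}
\label{eq:structure}
q(c_1^N,x_1^N)=pr(c_1^N)\prod_{n=1}^N q(x_n|c_n),\qquad
pr(c_1^N,x_1^N)=pr(c_1^N)\prod_{n=1}^N pr(x_n|c_n).
\end{equation}
The prior $pr(c_1^N)$ may have arbitrary dependencies between positions. Its marginals form the \emph{language model matrix} $\mathbf{P}_C\in\mathbb{R}^{N\times|\mathcal{C}|}$, with $(\mathbf{P}_C)_{n,c}=pr(c_n=c)$. The problem is to bound $\overline{D}_q$ by the distance between the speech marginals $pr(x_1^N)$ and $q(x_1^N)$.

For $A\subseteq\mathcal{X}$, write $pr(A|c)=\sum_{x\in A}pr(x|c)$, and likewise for $q$. Matrix norms are the induced ones. We recall the three usual forms of the total variation distance between distributions $\mu$ and $\nu$:
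\begin{equation}
\label{eq:tv}
\frac12\sum_z|\mu(z)-\nu(z)|\;=\;\max_E\big[\mu(E)-\nu(E)\big]\;=\;1-\sum_z\min\{\mu(z),\nu(z)\}.
\end{equation}
Indeed, the differences $\mu(z)-\nu(z)$ add up to zero, and each expression equals the sum of the positive ones.

\subsection{Error Bound for Unsupervised Training}
\begin{theorem}[{\cite[Theorem 1]{yang2026}}]
\label{thm:main}
Assume \eqref{eq:structure}, and let $\mathbf{P}_C$ have full column rank, with left inverse $\mathbf{P}_C^+=(\mathbf{P}_C^\top\mathbf{P}_C)^{-1}\mathbf{P}_C^\top$. Then
\begin{equation*}
\overline{D}_q\le N^2\,\|\mathbf{P}_C^+\|_1\sum_{x_1^N}\big|pr(x_1^N)-q(x_1^N)\big|.
\end{equation*}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:main}}\\
Write $2\varepsilon$ for the sum on the right. Let $\eta\in[0,1]$ be the maximum of $pr(A|c)-q(A|c)$ over all sets $A$ and labels $c$. Fix a set $A$ attaining it, and define $\mathbf{v}\in\mathbb{R}^{|\mathcal{C}|}$ by $v_c=pr(A|c)-q(A|c)$. By \eqref{eq:structure}, the $n$-th entry of $\mathbf{P}_C\mathbf{v}$ is $pr(x_n\in A)-q(x_n\in A)$, which lies in $[-\varepsilon,\varepsilon]$ by \eqref{eq:tv}. Hence
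\begin{equation}
\label{eq:local}
\eta\le\|\mathbf{v}\|_1=\|\mathbf{P}_C^+\mathbf{P}_C\mathbf{v}\|_1\le\|\mathbf{P}_C^+\|_1\,N\varepsilon.
\end{equation}

Let $m(x|c)=\min\{pr(x|c),q(x|c)\}$. By \eqref{eq:tv}, $\sum_x m(x|c)\ge1-\eta$ for every $c$. Both joint distributions in \eqref{eq:structure} are pointwise at least $pr(c_1^N)\prod_n m(x_n|c_n)$, whose total mass is $\sum_{c_1^N}pr(c_1^N)\prod_n\sum_x m(x|c_n)\ge(1-\eta)^N$. The triangle inequality, \eqref{eq:tv} and Bernoulli's inequality now give, in turn,
\begin{equation}
\label{eq:global}
\overline{D}_q\le\sum_{c_1^N,\,x_1^N}\big|pr(c_1^N,x_1^N)-q(c_1^N,x_1^N)\big|\le2\big(1-(1-\eta)^N\big)\le2N\eta.
\end{equation}
Inserting \eqref{eq:local} proves the theorem.\hfill$\square$

\medskip
The standing assumption $|\mathcal{X}|>|\mathcal{C}|$ of \cite{yang2026} was not needed. The proof also covers continuous speech units, an extension anticipated there: \eqref{eq:tv} holds for densities, and sums over speech units become integrals.

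\subsection{A Sharper Bound for the Training Criterion}
\label{sec:criterion}
The proof uses only the largest entry of $\mathbf{v}$, which suggests working with the $\ell_\infty$ norm.

\begin{corollary}
\label{cor:sharp}
Under \eqref{eq:structure}, every left inverse $\mathbf{L}$ of $\mathbf{P}_C$ satisfies
\begin{equation*}
\overline{D}_q\le N\,\|\mathbf{L}\|_\infty\sum_{x_1^N}\big|pr(x_1^N)-q(x_1^N)\big|.
\end{equation*}
\end{corollary}

\noindent\textbf{Proof of Corollary \ref{cor:sharp}}\\
Replace \eqref{eq:local} by $\eta\le\|\mathbf{v}\|_\infty=\|\mathbf{L}\mathbf{P}_C\mathbf{v}\|_\infty\le\|\mathbf{L}\|_\infty\,\varepsilon$.\hfill$\square$

\medskip
A row of $\mathbf{L}$ has $N$ entries, each at most $\|\mathbf{L}\|_1$ in absolute value, so $\|\mathbf{L}\|_\infty\le N\|\mathbf{L}\|_1$. With $\mathbf{L}=\mathbf{P}_C^+$, the corollary is therefore at least as strong as Theorem~\ref{thm:main}.

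As in \cite{yang2026}, one can combine the bound with $\overline{\Delta}_q\le\overline{D}_q$ and Pinsker's inequality, $\|\mu-\nu\|_1^2\le2D_{\mathrm{KL}}(\mu\|\nu)$ with natural logarithms. This gives
\begin{equation*}
\big(\overline{\Delta}_q\big)^2\le2N^2\|\mathbf{L}\|_\infty^2\,D_{\mathrm{KL}}\big(pr(x_1^N)\,\|\,q(x_1^N)\big).
\end{equation*}
Thus the guarantee for their sequence-level cross-entropy criterion holds with $2N^2\|\mathbf{L}\|_\infty^2$ in place of $2N^4\|\mathbf{P}_C^+\|_1^2$.

\section{Discussions}
\subsection{Comparison with the Original Proof}
Both proofs pass from the speech marginals to the emission probabilities, and from there to the joint distribution. For the first passage, \cite{yang2026} inverts one linear system per speech unit and aggregates the results through two auxiliary distances. Fixing the worst set $A$ in advance leaves one system, whose right-hand side consists of differences of event probabilities and is bounded at once.

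For the second passage, \cite{yang2026} estimates the difference of two products. This difference does not factorize, so it is split into $N$ mixed products, which are then marginalized and regrouped by label. We instead use a common lower bound on the two products. It does factorize, and its mass is at least $(1-\eta)^N$ for every label sequence, so no expansion or regrouping is needed.

\subsection{Necessity of the Factor $N$}
We show that the factor $N$ in Corollary~\ref{cor:sharp} cannot be improved in order. Let $N\ge3$, $\mathcal{C}=\{+1,-1\}$ and $\mathcal{X}=\{+1,0,-1\}$. Fix $c_1=+1$ and $c_2=-1$, and let $c_3=\dots=c_N$ be a single uniformly random sign. The rows of $\mathbf{P}_C$ are $(1,0)$, $(0,1)$ and $N-2$ copies of $(\frac12,\frac12)$. Selecting the first two coordinates is a left inverse with $\|\mathbf{L}\|_\infty=1$. The columns of $\mathbf{P}_C^+$ are $(\frac1N\pm\frac12,\frac1N\mp\frac12)^\top$ and copies of $(\frac1N,\frac1N)^\top$, so $\|\mathbf{P}_C^+\|_1=1$. The constant is therefore $N^2$ in Theorem~\ref{thm:main} and $N$ in Corollary~\ref{cor:sharp}.

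For $0<t<1$, let a label $c$ emit $0$ with probability $1-t$. Otherwise it emits $c$ under $pr$ and $-c$ under $q$. By symmetry, $x_3^N$ has the same distribution under $pr$ and $q$, and under both it is independent of $(x_1,x_2)$. The two distributions of $(x_1,x_2)$ overlap only at $(0,0)$, so
\begin{equation*}
\sum_{x_1^N}\big|pr(x_1^N)-q(x_1^N)\big|=2\big(1-(1-t)^2\big).
\end{equation*}
For $n\ge3$, the event that $x_j=c_n$ for some $j\ge3$ depends only on $(c_n,x_1^N)$. It has probability $1-(1-t)^{N-2}$ under $pr$ and probability $0$ under $q$. By \eqref{eq:tv},
\begin{equation*}
\frac{\overline{D}_q}{\sum_{x_1^N}|pr(x_1^N)-q(x_1^N)|}\;\ge\;\frac{N-2}{N}\cdot\frac{1-(1-t)^{N-2}}{1-(1-t)^2}\;\xrightarrow[t\to0]{}\;\frac{(N-2)^2}{2N}.
\end{equation*}
The limit is asymptotic to $N/2$, so no factor of order $o(N)$ can replace $N$ in Corollary~\ref{cor:sharp}.

\section{Conclusion}
We gave a short, self-contained proof of the sequence-level error bound of \cite{yang2026}. The rank condition bounds the largest emission error $\eta$, and the structure assumption makes the two joint distributions share mass at least $(1-\eta)^N$. The same argument yields the sharper constant $N\|\mathbf{L}\|_\infty$ for any left inverse $\mathbf{L}$, in which the factor $N$ is optimal up to a constant.

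\begin{thebibliography}{9}

\bibitem{wang2023}
L.~Wang, M.~Hasegawa-Johnson, and C.~D. Yoo,
``A theory of unsupervised speech recognition,''
in \emph{Proc. ACL}, 2023, pp.~1192--1215.

\bibitem{wang2024}
L.~Wang, M.~Hasegawa-Johnson, and C.~D. Yoo,
``Unsupervised speech recognition with n-skipgram and positional unigram matching,''
in \emph{Proc. ICASSP}, 2024, pp.~10936--10940.

\bibitem{yang2026}
Z.~Yang, J.~Barkoczi, R.~Schl\"uter, and H.~Ney,
``Sequence-level unsupervised training in speech recognition: A theoretical study,''
arXiv:2603.02285, 2026.

\bibitem{tang2022}
Y.~Tang, N.~Lu, T.~Zhang, and M.~Sugiyama,
``Multi-class classification from multiple unlabeled datasets with partial risk regularization,''
in \emph{Proc. ACML}, 2022, arXiv:2207.01555.

\bibitem{feng2023}
W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang,
``A simple polynomial-time approximation algorithm for the total variation distance between two product distributions,''
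\emph{TheoretiCS}, vol.~2, 2023, arXiv:2208.00740.

\bibitem{ney2003}
H.~Ney,
``On the relationship between classification error bounds and training criteria in statistical pattern recognition,''
in \emph{Iberian Conference on Pattern Recognition and Image Analysis}, 2003, pp.~636--645.

\end{thebibliography}

\end{document}
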